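# Control for Coalitions beyond the Line: A Dichotomy for Deleting Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

A chair who adds or deletes up to $k$ parties in a parliamentary election can change the vote share of a coalition and of a favored party within it. We study this problem under plurality, with no electoral threshold and with voters listed individually. Barr, Hartman, Aumann and Kraus proved that its non-immune variants are W[1]-hard in $k$ for unrestricted preferences, and polynomial for symmetric single-peaked preferences on a line.

We classify control by deleting parties on *every* preference domain that is closed under renaming and under removing voters and parties. Join two parties whenever some voter ranks them first and second. If the resulting graphs form a nowhere dense class, deleting is fixed-parameter tractable. Otherwise, it is W[1]-hard and NP-hard.

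We also classify adding and deleting for symmetric single-peaked preferences beyond the line. Deleting is fixed-parameter tractable in the plane and W[1]-hard from dimension three, while adding is already W[1]-hard in the plane. On a given network of bounded treewidth, all variants are polynomial. On every other proper minor-closed class of networks, adding is W[1]-hard and deleting is fixed-parameter tractable.

## 1 Introduction

In election control, a chair changes the structure of an election in order to change its outcome. In a parliament, the relevant outcome is often the joint strength of several parties. Barr et al. [2025] therefore introduced control for a coalition, with or without a favored party inside it. They analyzed two extremes. With unrestricted preferences, each variant is either immune or W[1]-hard. When voters rank parties by distance on a line, each variant can be solved in time polynomial in the numbers of voters and parties.

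Many natural electorates lie between these extremes. For example, parties may differ on both an economic and a social issue. The known algorithms rely on the order of the line, and the known reductions choose rankings freely, so neither applies. This paper asks which restrictions on preferences make control tractable.

**Contributions.** Our main result answers this question for deleting parties. The *top-two graph* of an election joins two parties if some voter ranks them first and second. For every hereditary domain, Theorems 15 and 17 prove the following about all three non-immune deletion problems.

> If the top-two graphs of the domain form a nowhere dense class, the problems are fixed-parameter tractable (FPT) in the number of deleted parties. Otherwise, they are W[1]-hard and NP-hard.

Thus the first two places of the ballots, taken over the whole domain, determine the parameterized complexity. One deterministic algorithm handles all tractable domains, and it reads only the rankings. The hardness part extends the deletion hardness theorems of Barr et al. from the unrestricted domain to all the remaining hereditary domains.

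Our second contribution concerns symmetric single-peaked (SSP) preferences. We extend polynomial-time solvability from the line to networks of bounded treewidth, and determine the parameterized complexity in every dimension and on every minor-closed class of networks. Here adding and deleting behave differently. In the plane, adding is W[1]-hard, but deleting takes time $2^{O(k^2\log k)}$ times a polynomial. Table 1 collects the results.

| Preferences | Adding: CC-ACP, CCFP-ACP (T8), CCFP-AOP (T9) | Deleting: CC-DOP (T17, T18) | Deleting: CCFP-DCP, CCFP-DOP (T15–T18) |
|---|---|---|---|
| Hereditary, nowhere dense | not classified | FPT | FPT |
| Hereditary, not nowhere dense | not classified | W[1]-hard | W[1]-hard |
| SSP, line | P† | P† | P† |
| SSP, plane | W[1]-hard | FPT | FPT |
| SSP, $\mathbb R^d$ with $d\ge3$ | W[1]-hard | W[1]-hard | W[1]-hard |
| SSP, given network of bounded treewidth | P | P | P |
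| SSP, any other proper minor-closed class | W[1]-hard | FPT | FPT, NP-hard |
| Unrestricted | W[2]-hard† | W[1]-hard† | W[1]-hard† |

*Table 1: Summary of results. The parameter is $k$, and voters are listed individually. Entries marked † are due to Barr et al. [2025].*

**Organization.** Section 2 defines the problems and domains, and Section 3 develops the structural tools. Adding parties is treated in Section 4 and deleting parties in Section 5. Section 6 lists remaining questions. Proofs that follow standard patterns are given in full in the appendix.

### 1.1 Related Work

Control by adding and deleting candidates goes back to Bartholdi et al. [1992]. The closest work to ours is that of Barr et al. [2025], whose model we use. Their follow-up [Barr et al., 2026] adds bribery, voter control and electoral thresholds. Its results on party control are immunity and hardness results for unrestricted preferences.

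**Restricted Preferences.** Single-winner plurality candidate control becomes polynomial for single-peaked preferences [Faliszewski et al., 2011] and for single-crossing preferences [Magiera and Faliszewski, 2017]. See Elkind et al. [2022] for a survey. These works analyze particular domains.

**Sparse Graphs.** Nowhere denseness [Nešetřil and Ossona de Mendez, 2011] is the tractability boundary for first-order model checking on subgraph-closed classes [Dvořák et al., 2013; Grohe et al., 2017]. Dreier et al. [2023] maximize certain counting terms on nowhere dense classes, a task close to the coalition objective. To obtain such a boundary for elections, we must show that sparsity of the first two places extends to the first $k$. We must also prove hardness without being able to choose the ballots below their first two places.

For the former we use the sampling method of Clarkson and Shor [1989], and for the latter Ramsey's theorem. Our algorithm computes all attainable pairs of vote counts. It combines recursions on ratios of partition functions [Weitz, 2006] with the fact that the logarithm of a partition function is a sum over connected sets, as used by Patel and Regts [2017].

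**Facility Location.** With SSP preferences, adding coalition parties is a maximum coverage problem. Such problems are polynomial on trees [Megiddo et al., 1983] and have W[1]-hard planar versions [Marx and Pilipczuk, 2015]. Our results for adding parties adapt standard techniques from this area.

## 2 Model and Definitions

An election $E=(P,V)$ has $m$ parties and $n\ge1$ voters. Each voter $v$ has a strict order $\succ_v$ on $P$. When a nonempty set $R\subseteq P$ runs, she votes for her top party in $R$, denoted $T_v(R)$. We write $N(R,p)$ and $N(R,C)$ for the votes received by a party $p$ and by a set $C$.

**Objectives.** The chair has a nonempty coalition $C\subseteq P$, and the other parties form the opposition. In *control for coalition* (CC), she is given $\varphi\in(0,1]$ and requires
$$N(R,C)\ge\varphi n.$$
In *control for coalition and favored party* (CCFP), she is also given $p_F\in C$ and $\rho\in[0,1]$, and additionally requires
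$$N(R,p_F)\ge\rho\,N(R,C).$$
The favored party $p_F$ always runs.

**Control Variants.** When adding, $P$ is split into permanent parties and spoilers, and $R$ consists of the permanent parties and at most $k$ spoilers. When deleting, $R=P\setminus K$ with $|K|\le k$. We assume $k\le m$. The chair either adds coalition parties (ACP), adds opposition parties (AOP), deletes coalition parties (DCP), or deletes opposition parties (DOP).

CC-AOP and CC-DCP are immune, since these actions never increase $N(R,C)$. We study the other six problems.

**Problem Size and Complexity Measure.** Unless stated otherwise, we use the *extensive* representation, which lists each voter. The *compact* representation gives voter multiplicities in binary. A problem is FPT if one algorithm solves it in time $f(k)(m+n)^{O(1)}$. As usual for arbitrary nowhere dense classes, $f$ is not required to be computable. For the SSP domains, our bounds on $f$ are explicit.

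### 2.1 Hereditary Domains

A *domain* is a class of elections closed under renaming voters and parties. It is *hereditary* if it is also closed under removing voters and removing parties. In a problem on a domain, the input election is promised to belong to the domain.

For a graph $H$, let $|H|$ and $\|H\|$ be its numbers of vertices and edges. An *$r$-subdivision* of $H$ replaces the edges by internally disjoint paths, each with exactly $r$ inner vertices. In a *${\le}r$-subdivision*, each path has at most $r$ inner vertices. The original vertices are called *branch vertices*.

A graph class is *nowhere dense* if for every $r$ there is a $t$ such that no member contains a ${\le}r$-subdivision of $K_t$ as a subgraph.

**Definition 1.** For $j\ge2$, the graph $G_j(E)$ has vertex set $P$, and joins two parties if some voter ranks both among her first $j$. We call $G_2(E)$ the *top-two graph*. A domain is *nowhere dense* if its top-two graphs form a nowhere dense class.

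For example, the top-two graph of a single-peaked election is a subgraph of a path. In contrast, consider caterpillar group-separable elections. Here the parties can be listed so that every voter ranks each party either above all later parties or below all of them. Any pair can occupy the first two places, so this hereditary domain is not nowhere dense.

### 2.2 Symmetric Single-Peaked Preferences

An election is *SSP* in a metric space if its parties and voters can be placed so that each voter ranks the parties by increasing distance, with no ties. In particular, parties have distinct positions.

We consider Euclidean spaces and *networks*. A network is a connected graph with positive rational edge lengths, and positions may lie on vertices or edges. The setting of Barr et al. is a network with one edge. The SSP elections in a given space, or on a given class of networks, form a hereditary domain.

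A minor-closed graph class either has bounded treewidth or contains all planar graphs [Robertson and Seymour, 1986]. It is *proper* if it omits some graph. The class of all graphs yields unrestricted preferences: join each voter to each party by an edge of suitable length in $(1,2)$.

Our algorithm for bounded treewidth takes the network and positions as input. Our FPT algorithms do not need them, and our SSP hardness results hold even when they are given.

## 3 Technical Lemmas

After $k$ deletions, the vote of a voter is determined by which of her first $k$ parties were deleted. We first show that dense patterns in these places can be moved into the first two places by removing parties. Let $E[R]$ denote the restriction of $E$ to the parties in $R$.

**Lemma 1.** *Suppose that $G_j(E)$ contains a ${\le}r$-subdivision of $H$, and let $\alpha=1/(j(r+1))$. There are a random set $R\subseteq P$ and a random subgraph $H'\subseteq H$ such that $G_2(E[R])$ always contains a ${\le}r$-subdivision of $H'$, and*
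$$\mathbb E\,|H'|=\alpha|H|,\qquad \mathbb E\,\|H'\|\ge\alpha^3\|H\|/3.$$

*Proof.* Replace each path of the subdivision by a shortest path between its ends in the subgraph induced by its vertices. All paths are now chordless.

For each edge $xy$ of a path $Q$, fix a voter who ranks $x$ and $y$ among her first $j$ parties. Call her other parties in these places *blockers* of $Q$. Such a blocker is adjacent to both $x$ and $y$, so it does not lie on the chordless path $Q$. In total, $Q$ has at most $(j-2)(r+1)\le1/\alpha-1$ blockers.

Form one block from each branch vertex and one from the interior of each path. Select each block independently with probability $\alpha$, and let $R$ be the union of the selected blocks. Call a path *clean* if all its vertices and none of its blockers lie in $R$. A path consists of at most three blocks, none of which contains one of its blockers. Hence it is clean with probability at least
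$$\alpha^3(1-\alpha)^{1/\alpha-1}\ge\alpha^3/3.$$
Every edge of a clean path lies in $G_2(E[R])$, as witnessed by its fixed voter. Let $H'$ consist of the selected branch vertices and the edges whose paths are clean. ∎

**Corollary 2.** *Let $\mathcal E$ be a hereditary domain.*

1. *If $\mathcal E$ is nowhere dense, then so is $\{G_j(E):E\in\mathcal E\}$ for every $j$.*
2. *Suppose that no top-two graph of $\mathcal E$ contains a subdivision of $K_h$. If $E\in\mathcal E$ and $G_j(E)$ contains a ${\le}r$-subdivision of $H$, then $\|H\|\le c\,j^2(r+1)^2|H|$, where $c$ depends only on $h$.*

*Proof.* (1) Suppose that for some $j$ and $r$, the graphs $G_j(E)$ contain ${\le}r$-subdivisions of $K_t$ for all $t$. By Lemma 1 and heredity, some top-two graph contains a ${\le}r$-subdivision of a graph $H'$ with at most $t$ vertices and at least $\frac{\alpha^3}{3}\binom t2$ edges.

Graphs on $t$ vertices that avoid a fixed complete bipartite subgraph have $o(t^2)$ edges [Kővári et al., 1954]. So for any $a$ and large $t$, the graph $H'$ contains $K_{a,\binom a2}$, and hence a $1$-subdivision of $K_a$. The top-two graphs then contain ${\le}(2r+1)$-subdivisions of all cliques, a contradiction.

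(2) The random graph $H'$ of Lemma 1 contains no subdivision of $K_h$. Every such graph satisfies $\|H'\|\le c_h|H'|$ for a constant $c_h$ [Mader, 1967]. Taking expectations gives $\|H\|\le3c_h\alpha^{-2}|H|$. ∎

Next, we turn sparsity into a useful ordering. Given an ordering of the vertices of a graph $G$, a *back path* from $u$ is a path of length at most $k$ from $u$ to an earlier vertex, whose inner vertices are all later than $u$. Let $\mathrm{Reach}(u)$ be the set of final vertices of these paths.

A *fan* at $u$ is a set of back paths from $u$ that are disjoint apart from $u$. The *admissibility* $\mathrm{adm}_k(G)$ is the minimum, over orderings, of the largest size of a fan. We use two published bounds.

- **Fact A** [Zhu, 2009; Nešetřil and Ossona de Mendez, 2011]. For every nowhere dense class, every $k$ and every $\varepsilon>0$, there is a $c\ge1$ such that $\mathrm{adm}_k(G)\le c|G|^\varepsilon$ throughout the class. This is usually stated for the weak $k$-coloring number, which is at least $\mathrm{adm}_k(G)$.
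- **Fact B** [Grohe et al., 2018]. Let $a\ge1$. If $\|H\|\le a|H|$ whenever $G$ contains a ${\le}2k$-subdivision of $H$, then $\mathrm{adm}_k(G)=O(ka^3)$.

The next lemma is due to Dvořák [2013]. Appendix A includes a proof of the form we need.

**Lemma 3.** *Given $G$ and $k$, one can find in polynomial time an ordering in which $|\mathrm{Reach}(u)|\le(k\cdot\mathrm{adm}_k(G))^k$ for all $u$.*

### 3.1 SSP Preferences

In a network, subdivide the edges so that all parties and voters are at vertices. Let every vertex $x$ rank the parties by distance, breaking ties by one fixed order of $P$. This extends $\succ_x$ and $T_x(R)$ to all vertices.

**Lemma 4.** *If $y$ lies on a shortest path from $x$ to $p$, and $p\succ_x q$, then $p\succ_y q$.*

*Proof.* We have $d(x,p)=d(x,y)+d(y,p)$ and $d(x,q)\le d(x,y)+d(y,q)$. Thus
$$d(y,p)-d(y,q)\le d(x,p)-d(x,q)\le0.$$
A tie at $y$ implies a tie at $x$, and both are broken in favor of $p$. ∎

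The following are standard properties of Voronoi diagrams; see, for example, Zhou et al. [2026].

**Lemma 5.** *The top-two graph of an SSP election in the plane is planar. For $h\ge4$, the top-two graph of an SSP election on a $K_h$-minor-free network is $K_h$-minor-free.*

For bounded treewidth, one dynamic program covers adding, deleting, and any mixture of the two.

**Lemma 6.** *Suppose that we are given an SSP election with its network of bounded treewidth, an initial set $R_0\subseteq P$, and a set $D\subseteq P$ of parties whose status may change. In polynomial time, one can list all triples*
$$\big(|R\triangle R_0|,\ N(R,C),\ N(R,p_F)\big)$$
*attained by nonempty sets $R$ with $R\triangle R_0\subseteq D$. The maximum of $N(R,C)$ over such sets with $|R\triangle R_0|\le k$ can be found in polynomial time even under the compact representation.*

Both lemmas are proved in Appendix A.

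## 4 Control by Adding Parties

### 4.1 Technical Proofs for SSP

In *Grid Tiling with $\le$*, we are given nonempty sets $A_{ij}\subseteq[t]^2$ for $i,j\in[\kappa]$, with $t$ in unary. The task is to choose $(a_{ij},b_{ij})\in A_{ij}$ such that $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$ wherever these are defined. This problem is W[1]-hard in $\kappa$ [Marx and Sidiropoulos, 2014; Cygan et al., 2015, Chapter 14].

**Lemma 7.** *From such an instance, one can construct in polynomial time an SSP election, either in the plane or on a planar network, with the following properties.*

1. *A permanent party $p_F$ receives the vote of one fixed voter and of no other voter, whichever spoilers are added.*
2. *The tiling instance has a solution if and only if adding at most $\kappa^2$ spoilers can make all other voters vote for spoilers.*

The construction is in Appendix B.

### 4.2 Adding Coalition Parties

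Theorem 8 shows that, among minor-closed classes, bounded treewidth is the limit of tractability. This holds with or without a favored party.

**Theorem 8.** *For SSP preferences, CC-ACP and CCFP-ACP are polynomial-time solvable on given networks of bounded treewidth. For CC-ACP, this holds even under the compact representation. Both problems are W[1]-hard in $\mathbb R^d$ for every $d\ge2$, and on every minor-closed class of unbounded treewidth.*

*Proof.* Apply Lemma 6, with $R_0$ the permanent parties and $D$ the coalition spoilers, and check the objectives.

For hardness, use Lemma 7. Let $C$ consist of the spoilers and $p_F$, and set $k=\kappa^2$, $\varphi=1$ and $\rho=0$. The chair succeeds exactly when all voters except the fixed one vote for spoilers. Finally, the plane embeds in $\mathbb R^d$, and each class in the statement contains all planar graphs. ∎

### 4.3 Adding Opposition Parties

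Here only the variant with a favored party is non-immune. Theorem 9 gives the same boundary for it.

**Theorem 9.** *For SSP preferences, CCFP-AOP is polynomial-time solvable on given networks of bounded treewidth. It is W[1]-hard in $\mathbb R^d$ for every $d\ge2$, and on every minor-closed class of unbounded treewidth.*

*Proof.* Apply Lemma 6 with $D$ the opposition spoilers. For hardness, use Lemma 7, let $C$ be the permanent parties, and set $k=\kappa^2$, $\varphi=1/n$ and $\rho=1$. The objectives hold exactly when the coalition receives one vote, that is, when all voters except the fixed one vote for spoilers. ∎

## 5 Control by Deleting Parties

### 5.1 Technical Proofs

We first develop the algorithm for nowhere dense domains, and then the hard instances for all other hereditary domains.

#### Computing All Outcomes

Let $D\subsetneq P$ be the set of deletable parties. The *outcome* of $K\subseteq D$ is the pair $(N(P\setminus K,C),\,N(P\setminus K,p_F))$. We assume $k\ge2$, as smaller values are handled by enumeration.

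Let $\chi(p)=(\mathbf 1[p\in C],\mathbf 1[p=p_F])$. For each voter, with ranking $p_1\succ p_2\succ\cdots$, and each $i\le\min(k,m-1)$, create a *term* with set $\{p_1,\dots,p_i\}$ and weight $\chi(p_{i+1})-\chi(p_i)$. For any $K\subseteq D$, let $w(K)$ be the total weight of the terms whose sets lie in $K$.

The contribution of each voter telescopes. Hence $w(K)\in[-n,n]^2$ for all $K$. Moreover, if $|K|\le k$, then $w(K)$ is exactly the change in outcome caused by deleting $K$.

The set of each term is a clique of $G=G_k(E)$. Order $G$ using Lemma 3, and number the parties of $D$ as $1,\dots,|D|$ in this order. Write $x^{(a,b)}=x_1^ax_2^b$. For $1\le p\le|D|+1$ and $A\subseteq\{1,\dots,p-1\}$, define
$$Z_p(A)=\sum_{K\subseteq\{p,\dots,|D|\}}z^{|K|}\,x^{w(A\cup K)-w(A)}.$$
We view this as a formal power series in $z$ whose coefficients are Laurent polynomials in $x_1,x_2$. Its constant term is $1$, so for $p\in D$ we may define
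$$F_p(A)=Z_p(A)/Z_{p+1}(A).$$

The series $Z_p(A)$ may depend on all of $A$. Lemma 10 shows that, in low degrees, most of this dependence cancels in the ratio.

**Lemma 10.** $F_p(A)\equiv F_p(A\cap\mathrm{Reach}(p))\pmod{z^{k+1}}$.

*Proof.* In $Z_p(A)$, replace $z^{|K|}$ by $\prod_{q\in K}z_q$, and let $\Lambda$ be the formal logarithm of the result, over the rationals. The *support* of a monomial is the set of parties $q$ for which it contains $z_q$. For $U\subseteq\{p,\dots,|D|\}$, the monomials of $\Lambda$ with support inside $U$ sum to
$$\log\sum_{K\subseteq U}x^{w(A\cup K)-w(A)}\prod_{q\in K}z_q.\tag{1}$$
The exponent $w(A\cup K)-w(A)$ is the total weight of the terms whose sets lie in $A\cup K$ and meet $K$.

Suppose that $U$ splits into nonempty sets $U_1,U_2$ with no edge between them. No term meets both sets, so the sum in (1) is the product of the corresponding sums for $U_1$ and $U_2$. Its logarithm therefore has no monomial with support exactly $U$. Thus every monomial of $\Lambda$ has connected support.

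Setting $z_p=0$ corresponds to passing from $Z_p(A)$ to $Z_{p+1}(A)$. So $\log F_p(A)$ is obtained by keeping the monomials of $\Lambda$ that contain $z_p$, and then setting every $z_q=z$. Modulo $z^{k+1}$, only connected supports $U$ with $p\in U$ and $|U|\le k$ remain.

Fix such a $U$, and let $a\in A$ belong to a term that meets $U$. Then $a$ has a neighbor in $U$. This gives a path of length at most $k$ from $p$ to $a$ with inner vertices in $U\setminus\{p\}$, so $a\in\mathrm{Reach}(p)$. Consequently, (1) does not change when $A$ is replaced by $A\cap\mathrm{Reach}(p)$. The logarithms of the two sides of the lemma agree modulo $z^{k+1}$, and exponentiating completes the proof. ∎

**Lemma 11.** *There is a deterministic algorithm that, given the rankings, lists the outcomes of all $K\subseteq D$ with $|K|\le k$. It runs in FPT time on every nowhere dense hereditary domain. If the top-two graphs of the domain contain no subdivision of some fixed clique, it runs in time $2^{O(k^2\log k)}(m+n)^{O(1)}$.*

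*Proof.* Since $Z_{|D|+1}(A)=1$, we have $Z_p(A)=\prod_{q\ge p}F_q(A)$. Splitting the sum $Z_p(A)$ according to whether $p\in K$, and dividing by $Z_{p+1}(A)$, gives
$$F_p(A)=1+z\,x^{w(A\cup\{p\})-w(A)}\prod_{q>p}\frac{F_q(A\cup\{p\})}{F_q(A)}.\tag{2}$$

**Algorithm.**

**(1) Ordering.** Build $G$, order it using Lemma 3, and compute the sets $\mathrm{Reach}(p)$ by breadth-first search.

**(2) Dynamic Programming.** For $p=|D|,\dots,1$ and each $A\subseteq D\cap\mathrm{Reach}(p)$ with $|A|\le k$, store $F_p(A)$ modulo $z^{k+1-|A|}$.

- *Base case.* If $|A|=k$, the entry is $1$.
- *Recursive step.* Otherwise, use Equation (2), in which the product is needed only modulo $z^{k-|A|}$. By Lemma 10, each factor $F_q(A')$ can be read from the entry for $q$ and $A'\cap\mathrm{Reach}(q)$. That entry has enough precision, because $|A'|\le|A|+1$.

**(3) Output.** Compute $Z_1(\emptyset)=\prod_pF_p(\emptyset)$ modulo $z^{k+1}$. Its coefficient of $z^ix^\delta$ is the number of $i$-element sets $K\subseteq D$ that change the outcome by $\delta$. The nonzero coefficients give the required list.

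**Time Complexity.** Let $s=\max_p|\mathrm{Reach}(p)|$. There are at most $m(s+1)^k$ entries, and each takes $O(m)$ multiplications and inversions of truncated series.

Each such operation takes polynomial time. Indeed, every series involved is a truncated product of $O(m)$ factors of the form $Z_q(A)^{\pm1}$. In its coefficient of $z^i$, the exponents of $x_1,x_2$ lie in $[-2ni,2ni]$. The absolute values of the integers in that coefficient sum to at most $m^i$ for $Z_q(A)$, to at most $(2m)^i$ for its inverse, and hence to $m^{O(i)}$ for the product. Since $i\le k\le m$, all these objects have polynomial size.

The total time is therefore $(s+1)^k(m+n)^{O(1)}$, where $s\le(k\cdot\mathrm{adm}_k(G))^k$.

On a nowhere dense hereditary domain, Corollary 2(1) and Fact A give $\mathrm{adm}_k(G)\le c(k)\,m^{1/k^2}$. Thus
$$(s+1)^k\le2^k(k\,c(k))^{k^2}\,m,$$
and the algorithm is FPT. If subdivisions of a fixed clique are excluded, Corollary 2(2) lets us apply Fact B with $a=O(k^4)$. Then $\mathrm{adm}_k(G)=O(k^{13})$, and $(s+1)^k=2^{O(k^2\log k)}$. ∎

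#### Encoding Graphs in a Domain

The clique reductions of Barr et al. use one voter per edge. She ranks the ends of her edge first and second, and a designated party third. A restricted domain may forbid such ballots, so we work with a weaker requirement.

**Definition 2.** An election *$\ell$-encodes* a graph $H$ if the following hold.

- Its parties are the vertices $W$ of the $\ell$-subdivision of $H$, a nonempty set $O$ of *outlets*, and one further party $p_F$.
- It has one *edge voter* for each edge of the subdivision, and one further voter who ranks $p_F$ first.
- The voter of an edge on a path $Q$ of the subdivision ranks the ends of that edge in her first two places. Her top party outside $Q$ is an outlet.

For $K\subseteq W$, let $\mathrm{out}(K)=N(P\setminus K,O)$. No edge voter votes for $p_F$ while the outlets run, so $N(P\setminus K,p_F)=1$.

**Lemma 12.** *Let $\mathcal E$ be a hereditary domain that is not nowhere dense. There are an integer $\ell\ge0$ and a polynomial-time algorithm that maps each nonempty graph $H$ to an election in $\mathcal E$ that $\ell$-encodes $H$.*

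*Proof.* For some $r$, the top-two graphs contain ${\le}r$-subdivisions of all cliques. Color the edges of each clique by the lengths of their paths. By Ramsey's theorem and the pigeonhole principle, there is an $\ell\le r$ such that the top-two graphs contain $\ell$-subdivisions of all cliques.

**Frames.** For $t\ge2$, a *$t$-frame* is an election in $\mathcal E$ of the following form. Its parties are $b_i$ for $i\in[t]$, and $s_{ij}^a$ for $i<j$ and $1\le a\le\ell$. They form the paths
$$Q_{ij}=b_i,\ s_{ij}^1,\ \dots,\ s_{ij}^\ell,\ b_j.$$
Its voters are $v_{ij}^a$ for $i<j$ and $1\le a\le\ell+1$. Voter $v_{ij}^a$ ranks the ends of the $a$-th edge of $Q_{ij}$ in her first two places. By heredity, $t$-frames exist for all $t$.

Call the subscripts of a party or voter its *indices*. A set $I\subseteq[t]$ with $|I|\ge2$ *induces* an $|I|$-frame: keep the parties and voters whose indices all lie in $I$, and renumber the indices in increasing order. A frame is *homogeneous* if, for each $c\in\{2,\dots,6\}$, all $c$-element sets induce the same frame.

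There are finitely many $c$-frames for each $c$. Ramsey's theorem for $c$-element sets, applied for each $c$ in turn, gives arbitrarily large homogeneous frames. Some fixed $6$-frame $\Phi$ is induced by arbitrarily large ones. Induced frames of a homogeneous frame are homogeneous, so for every $t\ge6$ there is a homogeneous $t$-frame $\Phi_t\in\mathcal E$ that induces $\Phi$.

A comparison of two parties by one voter involves at most six indices, and can therefore be looked up in $\Phi$. An algorithm with the finite object $\Phi$ built in can thus write down $\Phi_t$ in time polynomial in $t$.

**Finding Outlets.** Let $t$ be odd. Call a party *even* if all its indices are even, and *odd* otherwise. Let $i<j$ be even, and let $v$ be a voter of $Q_{ij}$. We claim that her top party outside $Q_{ij}$ is odd.

Let $y$ be an even party outside $Q_{ij}$. It has an index $g\notin\{i,j\}$. Let $y^-$ and $y^+$ be the parties obtained by replacing $g$ with $g-1$ and $g+1$. These exist because $2\le g\le t-1$, and because any other index of $y$ is even. Both are odd, and so lie outside $Q_{ij}$.

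Let $J$ consist of $i$, $j$, and the other index of $y$ if there is one. The increasing bijection from $J\cup\{g-1,g\}$ to $J\cup\{g,g+1\}$ fixes $J$ pointwise. It therefore fixes $v$, maps $y^-$ to $y$, and maps $y$ to $y^+$. By homogeneity,
$$y^-\succ_v y\iff y\succ_v y^+.$$
Hence $v$ prefers one of $y^-$ and $y^+$ to $y$. This proves the claim.

**Construction.** Name the vertices of $H$ as $2,4,\dots,2|H|$, and take $\Phi_t$ with $t=2|H|+5$. Let $W$ consist of the parties $b_i$ for vertices $i$ of $H$, and the inner parties of $Q_{ij}$ for edges $ij$ of $H$. Let $O$ be the set of odd parties. Let $p_F$ be the top party of the voter $v^1_{t-3,t-1}$. It is even and does not belong to $W$.

Keep only the parties in $W\cup O\cup\{p_F\}$, this voter, and the voters of $Q_{ij}$ for edges $ij$ of $H$. The result belongs to $\mathcal E$ by heredity, and it $\ell$-encodes $H$ by the claim. ∎

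**Lemma 13.** *Suppose that an election $\ell$-encodes $H$. For $h\ge4$, let*
$$k=h+\ell\binom h2,\qquad\tau=(\ell+1)\binom h2.$$
*Then $H$ has a clique of size $h$ if and only if some $K\subseteq W$ with $|K|\le k$ has $\mathrm{out}(K)\ge\tau$.*

*Proof.* Given a clique, delete its $\binom h2$ paths, including their ends. This deletes $k$ parties, and all $\tau$ voters of these paths move to outlets.

Conversely, let $K$ be as stated. An edge voter moves to an outlet only if both ends of her edge are deleted. So $K$ spans at least $\tau$ edges of the subdivision. Let $a$ be the number of branch vertices in $K$, and let $g$ be the number of paths wholly in $K$.

A path wholly in $K$ has one more edge than it has inner vertices. On any other path, fix a vertex outside $K$, and map each spanned edge to its end nearer that vertex. This is an injection into the inner vertices that lie in $K$. Summing over the paths gives $\tau\le|K|-a+g$, and therefore
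$$\binom a2-a\ \ge\ g-a\ \ge\ \tau-k\ =\ \binom h2-h.$$
Since $h\ge4$, this implies $a\ge h$, and then $g\ge\binom h2$. Now $a+\ell g\le|K|\le k$ forces $a=h$. These $h$ branch vertices span $\binom h2$ edges of $H$. ∎

In reductions from Clique, we assume that $h\ge4$ and $\|H\|\ge\binom h2$. This ensures $k\le m$ and $\tau<n$.

For SSP preferences we also use two explicit constructions, given in Appendix B.

**Lemma 14.** *The following elections can be constructed, with their positions, in polynomial time.*

1. *For any nonempty graph $H$, an SSP election in $\mathbb R^3$ that $1$-encodes $H$.*
2. *For any planar graph $H$ with vertex set $W$, an SSP election on a planar network with parties $W\cup O\cup\{p_F\}$, such that for every $K\subseteq W$,*
$$N(P\setminus K,p_F)=1,\qquad N(P\setminus K,O)=(\|H\|+1)|K|+\|H[K]\|.$$

In part 2, the outlets receive exactly $(\|H\|+1)k$ votes if and only if $K$ is an independent set of size $k$. Deciding whether such a set exists is NP-hard for planar graphs [Garey et al., 1976], and we may assume $k\le|H|$.

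### 5.2 Deleting Coalition Parties

Here only CCFP-DCP is non-immune. Theorem 15 classifies it on all hereditary domains, and Theorem 16 treats SSP preferences.

#### Hereditary Domains

**Theorem 15.** *Let $\mathcal E$ be a hereditary domain, with elections in the extensive representation. If $\mathcal E$ is nowhere dense, then CCFP-DCP on $\mathcal E$ is FPT in $k$. Otherwise, it is W[1]-hard in $k$ and NP-hard.*

*Proof.* In the first case, apply Lemma 11 with $D=C\setminus\{p_F\}$, and test each outcome against the objectives.

In the second case, we reduce from Clique. Given $(H,h)$, construct the election of Lemma 12, and take $k$ and $\tau$ from Lemma 13. Set
$$C=W\cup\{p_F\},\qquad\varphi=1/n,\qquad\rho=1/(n-\tau).$$
After deleting $K\subseteq W$, the favored party has one vote and the coalition has $n-\mathrm{out}(K)\ge1$ votes. The coalition objective always holds. The favored-party objective holds exactly when $\mathrm{out}(K)\ge\tau$. By Lemma 13, the chair succeeds exactly when $H$ has a clique of size $h$. The reduction takes polynomial time and $k=O(h^2)$, so both hardness claims follow. ∎

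#### Symmetric Single-Peaked Preferences

**Theorem 16.** *For SSP preferences in the extensive representation, CCFP-DCP is:*

1. *polynomial-time solvable on given networks of bounded treewidth;*
2. *solvable in time $2^{O(k^2\log k)}(m+n)^{O(1)}$ in the plane and on every proper minor-closed class;*
3. *W[1]-hard in $\mathbb R^d$ for every $d\ge3$;*
4. *NP-hard on every minor-closed class of unbounded treewidth.*

*Proof.* Part 1 follows from Lemma 6 with $R_0=P$ and $D=C\setminus\{p_F\}$. For part 2, Lemma 5 shows that the top-two graphs exclude a fixed clique as a minor, and hence as a subdivision, so Lemma 11 applies. For part 3, use the election of Lemma 14(1) in the reduction of Theorem 15.

For part 4, take the election of Lemma 14(2). Set $C=W\cup\{p_F\}$, $\sigma=n-(\|H\|+1)k$, $\varphi=\sigma/n$ and $\rho=1/\sigma$. Together, the objectives say that the coalition receives exactly $\sigma$ votes. This happens exactly when the deleted set is independent and has size $k$. ∎

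### 5.3 Deleting Opposition Parties

Theorem 17 shows that the boundary is the same for deleting opposition parties, with or without a favored party. Theorem 18 treats SSP preferences.

#### Hereditary Domains

**Theorem 17.** *Let $\mathcal E$ be a hereditary domain, with elections in the extensive representation. If $\mathcal E$ is nowhere dense, then CC-DOP and CCFP-DOP on $\mathcal E$ are FPT in $k$. Otherwise, both are W[1]-hard in $k$ and NP-hard.*

*Proof.* In the first case, apply Lemma 11 with $D=P\setminus C$, and test each outcome. For CC-DOP, choose any $p_F\in C$ and ignore its votes.

In the second case, use the election of Lemma 12, with $k$ and $\tau$ from Lemma 13. Set
$$C=O\cup\{p_F\},\qquad\varphi=(\tau+1)/n,\qquad\rho=0.$$
The opposition is $W$. After deleting $K\subseteq W$, the coalition has $1+\mathrm{out}(K)$ votes. By Lemma 13, the chair succeeds exactly when $H$ has a clique of size $h$. Again the reduction is polynomial and $k=O(h^2)$. ∎

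#### Symmetric Single-Peaked Preferences

**Theorem 18.** *Parts 1–3 of Theorem 16 also hold for CC-DOP and CCFP-DOP, and part 4 holds for CCFP-DOP. For CC-DOP, part 1 holds even under the compact representation.*

*Proof.* Parts 1 and 2 follow from Lemmas 5, 6 and 11 with $D=P\setminus C$. For part 3, use Lemma 14(1) in the reduction of Theorem 17.

For part 4, use Lemma 14(2) with $C=O\cup\{p_F\}$, $\sigma=1+(\|H\|+1)k$, $\varphi=\sigma/n$ and $\rho=1/\sigma$. The objectives require exactly $\sigma$ coalition votes, which again means deleting an independent set of size $k$. ∎

## 6 Conclusion and Future Work

On hereditary domains, the parameterized complexity of deleting parties is decided by whether the top-two graphs are nowhere dense. For SSP preferences, adding becomes W[1]-hard in dimension two, and deleting only in dimension three. Several questions are not settled here.

**Adding Parties on Arbitrary Domains.** SSP preferences in the plane form a nowhere dense domain on which adding is W[1]-hard. A classification for adding therefore needs a different invariant.

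**Polynomial Time.** We do not determine which nowhere dense domains admit polynomial algorithms for deleting. In particular, we do not decide this for the plane, or for CC-DOP on planar networks.

**Electoral Thresholds.** Our algorithm uses the fact that the outcome is a sum of contributions of individual voters. This fails with a threshold, as in the model of Barr et al. [2026], and the boundary there may be different.

## A Proofs for the Technical Lemmas

### Proof of Lemma 3

Let $a=\mathrm{adm}_k(G)$. If $a=0$, there are no edges and the claim is trivial. Otherwise, build the ordering from the end. Let $U$ be the set of unplaced vertices. For each $u\in U$, greedily find a maximal family of paths of length at most $k$ from $u$ to $U\setminus\{u\}$, with inner vertices outside $U$, that are disjoint apart from $u$. Place a vertex with the smallest family last among $U$.

That family has at most $a$ paths. To see this, consider the last vertex $u^*$ of $U$ in an optimal ordering. Cutting each of its paths at the first vertex earlier than $u^*$ gives a fan in that ordering.

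The chosen family therefore has at most $ka$ vertices besides its start. By maximality, every back path from the chosen vertex contains one of them. So all fans in the constructed ordering have size at most $ka$.

Now take a breadth-first search tree from any vertex $u$, without continuing through vertices earlier than $u$. Keep only the paths to $\mathrm{Reach}(u)$, assuming this set is nonempty. The tree has depth at most $k$, and its leaves are $\mathrm{Reach}(u)$. For a non-leaf $y$, follow one path to a leaf through each child, and cut it at the first vertex earlier than $y$. This gives a fan at $y$, so $y$ has at most $ka$ children. Hence there are at most $(ka)^k$ leaves. ∎

### Proof of Lemma 5

**The Plane.** For each edge $pq$, some closed disk centered at a voter contains exactly the parties $p$ and $q$. Draw the edge as a segment. By convexity, it contains no third party.

Consider edges $pq$ and $p'q'$ with four distinct ends, whose disks have centers $v,v'$ and radii $r,r'$. The function
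$$y\mapsto(|y-v|^2-r^2)-(|y-v'|^2-r'^2)$$
is affine. It is negative at $p,q$ and positive at $p',q'$, so the segments are disjoint. The drawing is therefore planar.

**Networks.** Subdividing edges does not create a $K_h$ minor when $h\ge4$. The *cell* of $p$ is the set of vertices $x$ with $T_x(P)=p$. It contains $p$, and it is connected by Lemma 4.

Suppose that a voter at $x$ ranks $p$ first and $q$ second. By Lemma 4, every vertex on a shortest path from $x$ to $q$ prefers $q$ to all parties outside $\{p,q\}$. The path thus leads from the cell of $p$ to the cell of $q$ without entering another cell. Contracting the cells gives a graph that contains the top-two graph. ∎

### Proof of Lemma 6

For a party $p$ and a vertex $x\ne p$, fix a neighbor $\mathrm{next}(x,p)$ of $x$ on a shortest path to $p$. Call a labeling $\lambda$ of the vertices by parties *valid* if:

- (a) $\lambda(x)\succeq_x\lambda(y)$ for every vertex $x$ and every neighbor $y$ of $x$;
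- (b) $\lambda(\mathrm{next}(x,p))=p$ whenever $\lambda(x)=p$ and $x\ne p$.

For nonempty $R$, the labeling $x\mapsto T_x(R)$ satisfies (a) by definition and (b) by Lemma 4. The parties labeled by themselves are exactly those in $R$.

Conversely, let $\lambda$ be valid, and put $R=\{p:\lambda(p)=p\}$. Iterating (b) shows that all labels lie in $R$. We prove $\lambda(x)=T_x(R)$ by induction on the distance from $x$ to $R$. This is clear for $x\in R$. Otherwise, let $p=T_x(R)$ and $y=\mathrm{next}(x,p)$. Lemma 4 and induction give $\lambda(y)=p$. By (a), $\lambda(x)\succeq_xp$, so $\lambda(x)=p$.

Valid labelings therefore correspond bijectively to nonempty running sets. Conditions (a) and (b) concern single edges, and the condition $R\triangle R_0\subseteq D$ concerns single party vertices. The required triple is a sum over vertices, where the contribution of a vertex depends only on its label.

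**Dynamic Programming.** The subdivided network has bounded treewidth. Compute a nice tree decomposition of bounded width, with empty root and leaf bags [Bodlaender, 1996; Cygan et al., 2015]. For each node and each labeling of its bag, store the triples that the already forgotten vertices can contribute in a labeling satisfying all constraints so far.

- At a leaf, store the zero triple.
- When introducing a vertex, check its own constraint and those on its edges within the bag.
- When forgetting a vertex, add its contribution and take the union over its labels.
- At a join, take all sums of one triple from each child.

The root holds the required list. There are $m^{O(1)}$ labelings per bag and at most $(m+1)(n+1)^2$ triples, so the time is polynomial.

To maximize $N(R,C)$, it suffices to keep the largest coalition count for each number of changed parties. The time is then polynomial in the size of the compact representation. ∎

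## B Missing Hardness Proofs

**Removing Ties.** The constructions below may contain ties, but every comparison that we use holds with a margin. In $\mathbb R^d$, move each voter by $(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. This curve meets each bisector of two parties at most $d$ times. So among any $dm^2+1$ sufficiently small rational values of $\varepsilon$, one removes all her ties.

In our networks, all parties and voters can be placed at vertices with all edge lengths multiples of $1/4$. Add $2^{-i}/8$ to the length of the $i$-th edge. Distinct paths then have distinct lengths, and each distance changes by less than $1/8$. Both procedures take polynomial time.

### Proof of Lemma 7

**Construction.** Let $M=10t^2$, and let $z_{ij}=(2Mi,2Mj)$ be the center of cell $(i,j)$. Create the following parties and voters.

- A spoiler at $z_{ij}-(a,b)$ for each $(a,b)\in A_{ij}$.
- One permanent party at each point of the form $z_{ij}+(\pm M,\pm M)$.
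- A *cell voter* at each $z_{ij}$.
- For each $c\in\{3/2,5/2,\dots,t-1/2\}$, a *border voter* at $z_{ij}+(M-c,0)$ if $i<\kappa$, and one at $z_{ij}+(0,M-c)$ if $j<\kappa$.
- The permanent party $p_F$ and one voter, both at $(-10M,-10M)$.

We analyze the Euclidean and $\ell_\infty$ distances together. Property 1 holds because every other voter has a permanent party much closer than $p_F$.

**Cell Voters.** The nearest permanent party is at distance between $M$ and $1.5M$. The spoilers of the voter's own cell are within distance $2t\le M/5$. All other spoilers are at distance at least $2M-t\ge1.9M$. Thus, with a budget of $\kappa^2$, all cell voters vote for spoilers exactly when one spoiler is added in each cell.

**Border Voters.** Suppose that $(a,b)$ is chosen in cell $(i,j)$ and $(a',b')$ in cell $(i+1,j)$. Consider the voter at $z_{ij}+(M-c,0)$. Her $\ell_\infty$ distances to the nearest permanent party and to these two spoilers are
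$$M,\qquad M+a-c,\qquad M+c-a'.$$
In each case the smaller coordinate offset is at most $t$. So the Euclidean distance exceeds the listed value by at most $t^2/(2(M-t))<1/8$. Spoilers of other cells are at distance at least $1.9M$.

Since $c$ is a half-integer, she votes for a spoiler exactly when $a<c$ or $a'>c$. Her comparisons between the spoilers and her nearest permanent party have margin at least $3/8$. All voters on this border therefore vote for spoilers exactly when $a\le a'$. The other borders enforce the inequalities on the second coordinates in the same way. This proves property 2. Both properties survive any change of the distances by less than $1/8$, so ties can be removed.

**Planar Networks.** The map $(x,y)\mapsto(2x+2y,\,2x-2y)$ sends all positions, before ties are removed, to integer points. The $\ell_1$ distance between two images is four times the original $\ell_\infty$ distance. A rectangular grid graph containing the images, with edges of length $1/4$, therefore realizes the $\ell_\infty$ construction. It is planar and has polynomial size. Finally, remove ties as above. ∎

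### Proof of Lemma 14

**Part 1.** Number the vertices and the edges of $H$, each starting from $1$. Place the party of vertex $i$ at $(i,0,0)$, and an outlet at $(i+\frac12,0,0)$. Place the party that subdivides edge $j$ at $(0,j,1)$. Place $p_F$ and its voter at the origin.

For each vertex $i$ incident with an edge $j$, place a voter at $(i,j,\zeta)$, where $\zeta=(i^2-j^2+1)/2$. This choice gives
$$\Delta:=j^2+\zeta^2=i^2+(\zeta-1)^2.$$
Her squared distances to $(x,0,0)$ and $(0,y,1)$ are $\Delta+(x-i)^2$ and $\Delta+(y-j)^2$. So the two ends of her edge are at squared distance $\Delta$, and the nearest outlet is at $\Delta+\frac14$. Every other party of $W\cup\{p_F\}$ is at squared distance at least $\Delta+1$. After ties are removed, the election $1$-encodes $H$.

**Part 2.** Give each edge of $H$ length $4$, and place one voter at its midpoint. At each vertex, place its party and $\|H\|+1$ voters, and attach an outlet by a pendant edge of length $1$. Place $p_F$ and one voter at a new vertex, joined to one vertex of each component of $H$ by an edge of length $10$. The network is planar and connected. Remove ties as above.

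A voter at a vertex of $H$ ranks its party first and its outlet second. A voter at a midpoint ranks the ends of her edge first and second, and an outlet third. Deleting $K$ therefore moves to outlets exactly the voters at the vertices of $K$ and on the edges of $H[K]$. The party $p_F$ keeps exactly one vote. ∎
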